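# Weak convergence of covariance estimators for associated random variables under optimal decay exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly stationary associated sequence of uniform variables with $\mathrm{Cov}(X_0,X_k)=O(k^{-r})$, we study the estimation of the covariances between indicator functions and of their sum over all lags. At a fixed lag, the normalized histogram estimator converges weakly, as a process on the unit square, when $r>2$. For the sum we use a piecewise linear lag window with bandwidth $\lfloor n^\beta\rfloor$, $0<\beta<1$. Centered at the correspondingly weighted sum of covariances, this estimator satisfies a functional central limit theorem when $r>\min\{5/2,\,3(1+\beta)/(1+2\beta)\}$. Both conclusions may fail at the critical exponent, the second one already for the Bartlett window. We also bound the mean square error.

## 1 Introduction

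Throughout, $X_i$, $i\in\mathbb Z$, is a strictly stationary sequence of variables uniformly distributed on $[0,1]$. It is associated in the sense of Esary, Proschan, Walkup [3]: any two bounded nondecreasing functions of finitely many $X_i$ have nonnegative covariance. Inference based on the empirical process
$$Z_n(s)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf 1_{[0,s]}(X_i)-s\big)$$
requires the covariance function of its gaussian limit,
$$\Gamma(s,t)=\sum_{k\in\mathbb Z}\varphi_k(s,t),\qquad \varphi_k(s,t)=\mathrm P(X_0\le s,X_k\le t)-st\ \ge0. \tag{1}$$
We ask for which exponents $r$ the single assumption
$$c_k:=\mathrm{Cov}(X_0,X_k)\le C_0k^{-r},\qquad k\ge1, \tag{2}$$
ensures gaussian limits for the natural estimators of $\varphi_k$ and $\Gamma$. Square integrable variables with a bounded density are also covered, since applying their distribution function preserves association and (2).

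For $Z_n$ itself, weak convergence was proved by Yu [16] for $r>7.5$, by Shao, Yu [14] for $r>(3+\sqrt{33})/2$, and by Louhichi [9] for $r>4$. Demichev [2] reached $r>(5+\sqrt{17})/4$ under an additional stochastic monotonicity assumption. In [1] he sharpened the classical bound $\varphi_k\le Cc_k^{1/3}$, which governs the finite dimensional distributions.

Henriques, Oliveira [5] introduced the histogram estimator
$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\mathbf 1_{[0,s]}(X_i)\mathbf 1_{[0,t]}(X_{i+k})-st. \tag{3}$$
Their main result, Theorem 5 in [5], gives its asymptotic normality at one fixed lag and finitely many points when $\sum_kc_k^{1/3}<\infty$. For monotone covariances this condition implies (2) with $r=3$. They later obtained strong convergence rates for the estimation of the limiting covariance [6]. Estimators of a scalar limiting variance under association were studied by Peligrad, Suresh [11] and Garg, Dewan [4]. The closest functional limit theorem we know for an estimator of $\Gamma$ is that of Kley, Volgushev, Dette, Hallin [8]. It treats copula spectra at arbitrary frequencies and does not need association, but it assumes that the joint cumulants of indicators, of all orders, decay geometrically.

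We remove both restrictions of [5]: the convergence will be uniform in $(s,t)$, and the number of lags may grow with $n$. Let $F_n$ be the empirical distribution function and $\tilde\xi_i(s)=\mathbf 1_{[0,s]}(X_i)-F_n(s)$. A *window* is an even, continuous, compactly supported function $w$, affine between consecutive integers, with $w(0)=1$. Examples are the Bartlett window $(1-|x|)_+$ and the trapezoidal window of Politis, Romano [12]. For an integer bandwidth $q=q_n$ put
$$\widehat\Gamma_n(s,t)=\frac1n\sum_{i,j=1}^nw\Big(\frac{j-i}q\Big)\tilde\xi_i(s)\tilde\xi_j(t),\qquad \Gamma_q=\sum_{k\in\mathbb Z}w(k/q)\varphi_k. \tag{4}$$
Define
$$r^*(\beta)=\min\Big\{\frac52,\ \frac{3(1+\beta)}{1+2\beta}\Big\},\qquad 0\le\beta<1. \tag{5}$$
This function equals $5/2$ up to $\beta=1/4$ and then decreases to $2$. We prove the following, with weak convergence taken in $\ell^\infty([0,1]^2)$.

- At fixed lags, $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)$ converges weakly if $r>2$ (Theorem 1).
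- For $q=\lfloor n^\beta\rfloor$, $0<\beta<1$, the process $\sqrt{n/q}\,(\widehat\Gamma_n-\Gamma_q)$ converges weakly if $r>r^*(\beta)$. This is contained in our main result, Theorem 2.
- The first statement is false at $r=2$. For the Bartlett window, the conclusion of Theorem 2 is false at $r=r^*(\beta)$, for every $0<\beta<1$ (Theorem 3).

No assumption is made on mixing coefficients, cumulants or joint densities.

The proofs combine Newman's inequalities [10] with several classical devices: truncation of block sums in the manner of Fuk–Nagaev and Hoffmann-Jørgensen, the Faber–Schauder expansion, and a stopping rule of Calderón–Zygmund type. The idea that a dyadic decomposition adapted to the distribution can avoid the cost of additional indices appears, under strong mixing, in Chapter 7 of Rio [13].

## 2 Covariance and deviation inequalities

The letters $C,c$ denote positive constants that may change from line to line. For bounded functions $U,V$ of finitely many $X_i$, write $U\ll V$ when $V+U$ and $V-U$ are nondecreasing. If $U_l\ll V_l$ and $|H(u)-H(v)|\le\sum b_l|u_l-v_l|$, then $H(U_1,U_2,\dots)\ll\sum b_lV_l$. A maximum of functions dominated by the same $V$ is dominated by $V$. Newman's inequalities [10] state that, if $U_l\ll V_l$,
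$$|\mathrm{Cov}(U_1,U_2)|\le\mathrm{Cov}(V_1,V_2),\qquad
\Big|\mathrm Ee^{iu\sum U_l}-\prod_l\mathrm Ee^{iuU_l}\Big|\le4u^2\sum_{l<l'}\mathrm{Cov}(V_l,V_{l'}). \tag{6}$$

For a function $W$ of $X_0,\dots,X_{d-1}$, let $W_i$ be its shift by $i$ and put $S_L(W)=\sum_{i=1}^L(W_i-\mathrm EW)$. We abbreviate $S_L(f(X_0))$ to $S_L(f)$. We say that $W$ has *slope* $\mu$, a bounded nonnegative function on $[0,1]$, if $W\ll\sum_{l=0}^{d-1}\int_0^{X_l}\mu$. Hoeffding's identity gives
$$\mathrm{Cov}\Big(\int_0^{X_0}\mu,\int_0^{X_k}\mu'\Big)=\iint\mu(s)\mu'(t)\varphi_k(s,t)\,ds\,dt.$$
As $\varphi_k\ge0$, the Cauchy–Schwarz inequality shows that, for a finite family of slopes with $\sum_W\mu_W^2\le\Pi$ everywhere,
$$\sum_W\mathrm{Cov}\Big(\int_0^{X_0}\mu_W,\int_0^{X_k}\mu_W\Big)\le\Pi c_k. \tag{7}$$

**Lemma 1** *Assume (2) with $r>1$. Let $\mathcal W$ be a finite family of functions of $X_0,\dots,X_{d-1}$ whose slopes satisfy $\sum\mu_W^2\le\Pi$. Cut $S_L(W)$ into sums $U_l(W)$ over consecutive blocks of length $\ell\ge\max(1,2d-2)$, the last one possibly shorter. Let $y>0$ be such that each $W$ satisfies either $\sum_l\mathrm EU_l(W)^2\le y^2$ or $2L\,\mathrm E|W|\le y$. Then, for $x>0$,*
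$$\sum_{W\in\mathcal W}\mathrm P\Big(|S_L(W)|>x,\ \max_l|U_l(W)|\le y\Big)\le C|\mathcal W|e^{-x/(4y)}+Cx^{-2}Ld^2\ell^{1-r}\Pi.$$

**Proof:** Fix $W$. Let $\overline U_l$ be the point of $[-y,y]$ nearest to $U_l$, and put $e_l=\mathrm E\min(U_l^2/y^2,|U_l|/y)$. Then $\sum e_l\le1$, $|\mathrm E\overline U_l|\le ye_l$ and $\mathrm E\overline U_l^2\le y^2e_l$. Hence $\mathrm Ee^{\pm\overline U_l/y}\le e^{2e_l}$.

Let $R$ be the sum of the $\overline U_l$ with $l$ of a given parity, and $R^*$ the sum of independent copies of its terms. We get $\mathrm P(|R^*|>x/4)\le2e^2e^{-x/(4y)}$. Take a smooth $\chi$ with $\mathbf 1_{[-1/4,1/4]}\le\chi\le\mathbf 1_{[-1/2,1/2]}$, and compare $\mathrm E\chi(R/x)$ with $\mathrm E\chi(R^*/x)$ by Fourier inversion and (6). Each $\overline U_l$ has slope $d\mu_W$, and distinct terms of $R$ involve indices at distance at least $\ell/2$. Therefore
$$\mathrm P(|R|>x/2)\le\mathrm P(|R^*|>x/4)+Cx^{-2}Ld^2\sum_{k\ge\ell/2}\mathrm{Cov}\Big(\int_0^{X_0}\mu_W,\int_0^{X_k}\mu_W\Big).$$
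Sum over both parities and over $W$, using (7). ■

For a dyadic number $a\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_a$ be the family of closed dyadic subintervals of $[0,1]$ of length $a$. For $I\in\mathcal D_a$, let $I^*$ be its $a$-neighbourhood, $\Lambda_I$ the symmetric tent of height one with support $I$, and $\Theta_I=(1-\mathrm{dist}(\cdot,I)/a)_+$. A *bump* $\Phi_I$ is either $\Lambda_I$ or $\Theta_I$. It has slope $2a^{-1}\mathbf 1_{I^*}$ and integral at most $2a$. For bumps of one type and dyadic $J\supset I$,
$$\Phi_I\le\Theta_J,\qquad\sum_{I\in\mathcal D_a,\,I\subset J}\Phi_I\le3\Theta_J. \tag{8}$$

Let $I_a(s)$ be the rightmost member of $\mathcal D_a$ containing $s$. The *ramp* $f_{a,s}$ decreases linearly from 1 to 0 on $I_a(s)$ and is constant on each side of it. Put $f_1(x)=1-x$, so that $f_1=\Theta_{[0,1/2]}-\frac12\Lambda_{[0,1]}$. For suitable signs, and with $b$ dyadic,
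$$f_{a,s}=f_1+\sum_{a<b\le1}\pm\tfrac12\Lambda_{I_b(s)},\qquad
\mathbf 1_{[0,s]}=f_{a,s}+\rho_{a,s},\qquad|\rho_{a,s}|\le\mathbf 1_{I_a(s)}. \tag{9}$$
Bumps, ramps, the $\rho_{a,s}$, and the indicators of intervals $[0,s]$ and $(s,t]$ all belong to the class $\mathcal V$ of functions $f=\int\mathbf 1_{[0,s]}\,\nu_f(ds)$ with $|f|\le1$ and $|\nu_f|([0,1])\le2$. Set
$$h_k=\sup_{s,t}\varphi_k(s,t),\qquad\sigma^2(f)=\sum_{k\in\mathbb Z}|\mathrm{Cov}(f(X_0),f(X_k))|.$$

Part (a) of the next lemma is an estimate of the kind obtained by Demichev [1], and we claim no novelty for it.

**Lemma 2** *(a) $h_k\le C\sqrt{c_k}\log^2(1/c_k)$, and $h_k=0$ if $c_k=0$.*

*(b) If (2) holds with $r>2$, then $\sigma^2(f)\le C(\int|f|)^c$ for $f\in\mathcal V$, and $\sum_{I\in\mathcal D_a}\sigma^4(\Phi_I)\le C\log(2/a)$.*

**Proof:** (a) The case $c_k=0$ follows from Hoeffding's identity. Let each of $f,g$ be a tent or $f_1$, with supports $I,J$. If $|I||J|\ge\sqrt{c_k}$, then (6) gives $|\mathrm{Cov}(f(X_0),g(X_k))|\le4\sqrt{c_k}$. Otherwise enlarge $I,J$ to dyadic intervals with $\sqrt{c_k}\le|I'||J'|\le2\sqrt{c_k}$. Since $0\le f\le\Theta_{I'}$ and $0\le g\le\Theta_{J'}$, the covariance is at most $4|I'||J'|+4c_k/(|I'||J'|)\le C\sqrt{c_k}$ in absolute value. Now use (9) with $a$ of order $\sqrt{c_k}$. The remainders contribute $O(a)$.

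(b) The first assertion follows from (a) and $|\mathrm{Cov}(f(X_0),f(X_k))|\le\min(\int|f|,4h_k)$.

Put $g_k(I)=|\mathrm{Cov}(\Phi_I(X_0),\Phi_I(X_k))|$. We claim that, for $0<u<1$, at most $Cc_ku^{-2}$ intervals of $\mathcal D_a$ have $g_k(I)>u$. Choose a dyadic $b$ with $u/192<b^2\le u/48$. If $a\ge b$, the claim follows from $\sum_Ig_k(I)\le Ca^{-2}c_k$, a case of (7). If $a<b$ and $J\in\mathcal D_b$, then (8) gives
$$\sum_{I\subset J}g_k(I)\le24b^2+3|\mathrm{Cov}(\Theta_J(X_0),\Theta_J(X_k))|.$$
As $24b^2\le u/2$, the interval $J$ contains at most $6u^{-1}|\mathrm{Cov}(\Theta_J(X_0),\Theta_J(X_k))|$ of the intervals being counted. Summing over $J$ by (7) proves the claim.

Thus the $j$th largest of the $g_k(I)$ is at most $C\sqrt{c_k/j}$, and $(\sum_Ig_k(I)^2)^{1/2}\le C\sqrt{c_k\log(2/a)}$. Sum over $k$ by Minkowski's inequality. ■

The hypotheses of our limit theorems are strict lower bounds on $r$. After lowering $r$, we may therefore assume in all proofs up to the end of Section 4 that
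$$2<r<3,\qquad c_k\le C(1+|k|)^{-r},\qquad h_k\le C(1+|k|)^{-r/2}. \tag{10}$$

**Lemma 3** *Assume (10). For each $\varepsilon>0$ there is $C$ such that, for all $L\ge1$, $x>0$ and dyadic $a$,*
$$\sum_{I\in\mathcal D_a:\ CL^{1/2+\varepsilon}\sigma(\Phi_I)\le x}\mathrm P(|S_L(\Phi_I)|>x)\le CL^{4-r+\varepsilon}x^{-4}.$$

**Proof:** Fix integers $N>2/\varepsilon$ and $K\ge2$. Put $\ell_j=K^j$, $R=12N\log K$ and $\omega_j=(6R)^j$. Call $\Phi_I$ *$(j,y)$-small* if $\sqrt{\ell_j}\,\sigma(\Phi_I)\le y$ or $4\ell_j|I|\le y$. We show by induction on $j\le N$ that, for all $a$, $y>0$, $L\le\ell_j$ and both types of bump,
$$\sum_{I\in\mathcal D_a:\ \Phi_I\ (j,y)\text{-small}}\mathrm P(|S_L(\Phi_I)|>\omega_jy)\le C_jK^2\ell_j^{4-r}y^{-4},$$
with constants independent of $K$. For $j=0$ use $|S_1(\Phi_I)|\le1$ and $\sum_I|S_1(\Phi_I)|\le5$.

Let $j\ge1$. We may suppose $y\le\ell_j$. Let $b>y/(8\ell_j)$ be dyadic and $y\le y'\le\ell_j$. A $(j,y)$-small bump is $(j-1,y')$-small. Apply the induction hypothesis to blocks of length $\ell_{j-1}$, and Lemma 1 with truncation level $\omega_{j-1}y'$. Summing over the $(j,y)$-small bumps with $J\in\mathcal D_b$, we find
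$$\begin{aligned}\sum_J\mathrm P(|S_L(\Phi_J)|>R\omega_{j-1}y')
&\le C_{j-1}K^3\ell_{j-1}^{4-r}y'^{-4}+Cb^{-1}\ell_j^{-3}+Cy'^{-2}\ell_j\ell_{j-1}^{1-r}b^{-2}\\
&\le CK^2\ell_j^{4-r}(yy')^{-2}.\end{aligned} \tag{11}$$
The final bound also holds for $y'>\ell_j$, when the left side vanishes. Taking $y'=y$ settles the case $a>y/(8\ell_j)$.

For smaller $a$, take $b$ dyadic in $(y/(8\ell_j),y/(4\ell_j)]$. Every $\Theta_J$, $J\in\mathcal D_b$, is then $(j,y)$-small, and by (8)
$$\sum_{I\subset J}|S_L(\Phi_I)|\le3(|S_L(\Theta_J)|+y).$$
Put $z=R\omega_{j-1}y$. The number of $I\subset J$ with $|S_L(\Phi_I)|>6z=\omega_jy$ is therefore at most
$$z^{-1}|S_L(\Theta_J)|\mathbf 1\{|S_L(\Theta_J)|>z\}\le\sum_{m\ge0}2^{m+1}\mathbf 1\{|S_L(\Theta_J)|>2^mz\}.$$
Using (11) with $y'=2^my$ completes the induction. Finally take $K=\lceil L^{1/N}\rceil+1$, $j=N$ and $y=x/\omega_N$. ■

**Lemma 4** *Assume (10) and let $M_L=\sup_s|Z_L(s)|$. For every $\varepsilon>0$,*
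$$\mathrm P(M_L>z)\le CL^{2-r+\varepsilon}z^{-4}\quad(z\ge L^\varepsilon),\qquad\mathrm EM_L^4\le CL^\varepsilon. \tag{12}$$
*Moreover, $\sup_{L,s}\mathrm E|Z_L(s)|^p\le C$ for some $p>4$, where $p$ and $C$ depend only on the constants in (10).*

**Proof:** As $M_L\le\sqrt L$, we may suppose $L$ large. Each $\mathbf 1_{[0,s]}$ lies between two functions, each a ramp of width $a$ or a constant, whose integrals differ by at most $2a$. Taking $a$ of order $1/L$ and using (9), we obtain $\sqrt LM_L\le C+C(\log L)\max|S_L(\Phi_I)|$, where the maximum involves $O(\log L)$ widths. Since $\sigma(\Phi_I)\le C$, Lemma 3 with $\varepsilon/2$ gives the tail bound. Integrating it up to $\sqrt L$, with a smaller $\varepsilon$, gives the moment bound.

Now let $\delta=(r-2)/8$ and take $a$ of order $L^{-1/2}$. Apply Lemma 1 to each ramp enclosing $\mathbf 1_{[0,s]}$, with $\ell=\lceil L^{1-\delta}\rceil$, $y=C\sqrt L$ and $\Pi\le CL$. By (12) with $\varepsilon=\delta/4$, the probability that some block sum exceeds $y$ in absolute value is at most $CL^{\delta-2}\ell^{4-r+\delta/4}\le CL^{-6\delta}$. Also $L\ell^{1-r}\le L^{-6\delta}$. Consequently
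$$\mathrm P(|Z_L(s)|>z)\le Ce^{-cz}+CL^{-6\delta}.$$
Use this for $z\le L^\delta$, and (12) with $\varepsilon=\delta$ for $L^\delta<z\le\sqrt L$. Integration bounds the moment of order $p=4+\delta$. ■

## 3 Tightness

We treat two situations simultaneously.

**(F)** The lag $k\ge1$ is fixed, $q=1$, $A(f)=f(X_0)$ and $B(g)=g(X_k)$.

**(G)** We put $k=0$ and $A(f)=B(f)=q^{-1/2}\sum_{l=0}^{q-1}\big(f(X_l)-\int f\big)$, and we assume
$$q\to\infty,\qquad\limsup_n\frac{\log q}{\log n}<1,\qquad r>r^*(\beta),\quad\text{where }\beta=\liminf_n\frac{\log q}{\log n}. \tag{13}$$

In both cases (10) is in force and $n$ is large. We study the bilinear process
$$Q_n(f,g)=(nq)^{-1/2}S_n\big(A(f)B(g)\big),$$
writing $s$ in place of an argument $\mathbf 1_{[0,s]}$. There is $\eta_0>0$ such that
$$q\le n^{1-\eta_0},\qquad q^{2-r}\min(n/q,q^3)^{1-r/3}\le q^{-\eta_0},\qquad n^{2-r}\min(q^2,nq^{3-2r})\le n^{-\eta_0}. \tag{14}$$
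This is clear in (F). In (G) with $r>5/2$, the left sides of the last two inequalities are at most $q^{5-2r}$ and $n^{5/2-r}$. In (G) with $r\le5/2$, we have $3-r<\beta(2r-3)$, so $n^{3-r}q^{3-2r}$ is bounded by a negative power of $n$, which gives both inequalities.

For $f\in\mathcal V$ we have $A(f)\ll A^*(f):=q^{-1/2}\sum_{l=0}^{q-1}|\nu_f|([0,X_l))$. By (10), with $j=\lfloor|i|/q\rfloor$,
$$\mathrm{Cov}(A_0^*(f),A_i^*(g))\le\begin{cases}C,&j\le1,\\Cq^{1-r/2}j^{-r/2},&j\ge2.\end{cases} \tag{15}$$
Let $\psi$ be the continuous function that is 0 on $(-\infty,\frac14]$, 1 on $[\frac12,\infty)$ and affine in between. On $\mathbb R^2$ we use the maximum norm. In (G) put $M=\sup_s|A(s)|$. This variable is distributed as $M_q$, and $|A(f)|\le2M$ on $\mathcal V$.

The exponent (5) first enters through the following variance bound.

**Lemma 5** *In (F) and (G) there is $\gamma>0$ with the following property. Let $H(0)=0$ and $|H(u)-H(v)|\le C_1(|u|+|v|)|u-v|$ on $\mathbb R^2$. If $f,g\in\mathcal V$ and $W=H(A(f),B(g))$, then*
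$$\mathrm{Var}\,S_L(W)\le CLq\,(\mathrm EW^2)^\gamma,\qquad L\le n,$$
*where $C$ depends on $H,f,g$ only through $C_1$.*

**Proof:** In (F), use $|\mathrm{Cov}(W_0,W_i)|\le\min(\mathrm EW^2,C(1+|i|)^{-r/2})$.

In (G), write $H=\sum_zH^z$ over $z=1,2,4,\dots$, where
$$H^1(u)=H(u)(1-\psi(|u|)),\qquad H^z(u)=H(u)\big(\psi(2|u|/z)-\psi(|u|/z)\big)\quad(z\ge2).$$
The function $H^z$ is $Cz$-Lipschitz and $|H^z|\le\min(|H|,Cz^2)$. For $z\ge2$ it vanishes when $|u|\le z/8$. Let $W^z=H^z(A(f),A(g))$, which is zero for $z>16\sqrt q$. Put $R_z(i)=|\mathrm{Cov}(W^z_0,W^z_i)|$ and $j=\lfloor i/q\rfloor$. Lemma 4 and (15) give
$$R_z(i)\le\min(\mathrm EW^2,Cz^{4-p}),\qquad R_z(i)\le Cz^2q^{1-r/2}j^{-r/2}\quad(j\ge2). \tag{16}$$

We need a third bound when $z\ge64q^\varepsilon$. Let $a$ be the largest dyadic number with $2a\sqrt q\le z/32$, and put $\overline M=\max_s|A(f_{a,s})|$. Then $\overline M\le M\le\overline M+z/32$. The variable $G=\psi(16\overline M/z)$ satisfies $|W^z|\le Cz^2G$ and $G\le\mathbf 1\{M>z/64\}$. It has constant slope $C/(za\sqrt q)\le Cz^{-2}$. So, for $j\ge2$, (6) and (12) yield
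$$R_z(i)\le Cz^4\big((\mathrm EG)^2+|\mathrm{Cov}(G_0,G_i)|\big)\le Cq^{4-2r+2\varepsilon}z^{-4}+Cq^{2-r}j^{-r}.$$
Combine this with (16), using $\min(x,x')\le x^{1/3}x'^{2/3}$ and $z^2\le Cq$. We obtain
$$R_z(i)\le Cq^\varepsilon\theta_j,\qquad\theta_j=\min\big(q^{2-r}j^{-r/3},\ q^{2-r/2}j^{-r/2}\big).$$
The two terms in $\theta_j$ coincide at $j=q^3$, where they exceed $q^{-4}$. If $(1-\gamma)r/2>1$, it follows from (14) that
$$\sum_{2\le j\le n/q}\theta_j^{1-\gamma}\le Cq^{4\gamma}q^{2-r}\min(n/q,q^3)^{1-r/3}\le Cq^{4\gamma-\eta_0}.$$

Use the first bound of (16) for $j\le1$, and the second for $j\ge2$ and $z<64q^\varepsilon$. For $\varepsilon$ and $\gamma$ small, we conclude that
$$\Delta_z:=q^{-1}\sum_{i=0}^nR_z(i)^{1-\gamma}\le C(z^{-c}+q^{-c})$$
for all $z$. Now $\mathrm{Var}\,S_L(W^z)\le2Lq(\mathrm EW^2)^\gamma\Delta_z$ and $\sum_{z\le16\sqrt q}\Delta_z^{1/2}\le C$. Minkowski's inequality ends the proof. ■

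Suppose in addition that $|H(u)|\le|u_1u_2|$, and that $f,g$ vanish outside intervals of lengths $a,b$. Then $\mathrm EW^2\le C(a\wedge b)^c$. This is immediate in (F). In (G) it follows from the Cauchy–Schwarz inequality, on interpolating between $\|A(f)\|_2\le\sigma(f)$ and $\|A(f)\|_p\le C$. Thus, after decreasing $\gamma$,
$$\mathrm{Var}\,S_L(W)\le CLq(a\wedge b)^\gamma,\qquad L\le n. \tag{17}$$

We now truncate. Fix $\varepsilon>0$, small in terms of $r,\eta_0,\gamma$. Put $y=n^{-2\varepsilon}\sqrt{nq}$, and let $T$ be the smallest power of two that is at least
$$\min\big\{2\sqrt q,\ n^{2\varepsilon}\max(1,nq^{3-2r})^{1/4}\big\}.$$
Then $T\le4\sqrt q$ and $T^4\le Cn^{8\varepsilon}\max\{1,\min(q^2,nq^{3-2r})\}$. Therefore
$$T^4n^{2-r}\le n^{-20\varepsilon},\qquad2(q+k)T^2\le y. \tag{18}$$
The first inequality comes from (14). The second holds because $q/n$ and $\min(q^3/n,q^{4-2r})$ are bounded by a negative power of $n$, as one sees by comparing $q$ with $n^{1/4}$. The definition of $T$ also shows that
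$$\text{if }T<2\sqrt q,\text{ then (G) holds, }\ T\ge n^{2\varepsilon}\ \text{ and }\ q^{2-r}T^{-2}\le n^{-2\varepsilon}y/n. \tag{19}$$

Let $\tau$ range over the integer powers of two in $[n^{-2},T/2]$, and put
$$\kappa_\tau(u)=\mathrm{sign}(u)\min\{(|u|-\tau)_+,\tau\},\qquad\kappa=\sum_\tau\kappa_\tau,\qquad W(f,g)=\kappa(A(f))\kappa(B(g)).$$
The function $\kappa$ is 1-Lipschitz, $|\kappa(u)|\le\min(|u|,T)$, and $|\kappa(u)-u|\le2n^{-2}$ for $|u|\le T$.

Let $a_n$ be the dyadic number in $(n^{-3}/2,n^{-3}]$. We sort the terms of (9) into $O(\log n)$ *layers*:

- the single function $f_1$, of width 1;
- the tents $\Lambda_I$, $I\in\mathcal D_a$, of width $a$, for each $a_n<a\le1$;
- the remainders $\rho_{a_n,s}$, of width $a_n$.

Each member $f$ of a layer of width $a$ comes with an interval $I(f)\in\mathcal D_a$ such that $|f|\le\mathbf 1_{I(f)}$.

A union bound over all pairs of functions would be too costly. The next proof selects, at each time scale, only the pairs that are needed.

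**Lemma 6** *In (F) or (G), take two layers of widths $a,b$ and an integer $L_0$ with $2(q+k)\le L_0\le n$ and $L_0(a\wedge b)^\gamma\le n^{1-5\varepsilon}$. For $n$ large, uniformly in these choices,*
$$\max_{L\le L_0}\mathrm P\Big(\sup_{f,g}|S_L(W(f,g))|>n^{-\varepsilon}\sqrt{nq}\Big)\le n^{-\varepsilon}\frac{L_0}n,$$
*where $f$ and $g$ range over the two layers.*

**Proof:** Fix $\tau,\tau'$, and call the functions $\kappa_\tau(A(f))\kappa_{\tau'}(B(g))$ *atoms*. We bound their sums in four steps.

*Step 1: envelopes.* Let $A^+(f)=q^{-1/2}\sum_{l=0}^{q-1}f(X_l)$, so that $|A(f)-A^+(f)|\le\sqrt q\int|f|$. Let $a_\tau$ be the largest dyadic number not exceeding $\tau/(16\sqrt q)$. Then $a_n\le a_\tau\le1/8$. Put $a'=\max(a,a_\tau)$. For dyadic $I$ with $|I|\ge a$, define $e_I=\min(|I|,a')$ and
$$G_I=\begin{cases}\psi(A^+(\Theta_I)/\tau),&|I|\le a_\tau,\\
\psi(|A(f)|/\tau),&|I|=a>a_\tau,\ I=I(f),\\
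\max\{G_J:J\subset I,\ |J|=a'\},&|I|>a'.\end{cases}$$
In the second case the member $f$ of the first layer is unique. These variables have three properties:

(i) $G_I$ increases with $I$, and $|\kappa_\tau(A(f))|\le\tau G_{I(f)}$.

(ii) $\mathrm EG_I\le Ce_I\sqrt q/\tau$, and $G_I$ has slope $C(\tau e_I\sqrt q)^{-1}\mathbf 1_{I^*}$.

(iii) $\sum_IG_I\le D:=n^{5\varepsilon}T^4\tau^{-4}$ outside an event of probability at most $y/(nT^2)$.

For (i), use (8), and note that $a\le a_\tau$ and $|A(f)|>\tau$ imply $A^+(\Theta_{I(f)})\ge\tau-\sqrt q\,a\ge\tau/2$. In (ii), the mean bound is Markov's inequality when $|I|\le a_\tau$, and is trivial otherwise. The slope bound uses the bounded overlap of the sets $J^*$ with $|J|=a'$.

To prove (iii), let $\mathcal N$ count the bumps of width at least $a_n$ with $|A(\Phi_I)|>\tau/8$. Apart from the layer $\{f_1\}$, each nonzero $G_I$ with $|I|\le a'$ yields such a bump. Hence $\sum G_I\le1+C\mathcal N\log n$.

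If $T\ge2\sqrt q$, then $\mathcal N\le C(T/\tau)\log n$, because the $|A(\Phi_I)|$ of one width and type sum to at most $5\sqrt q$. Otherwise apply Lemma 3 with $L=q$ and $x=\tau\sqrt q/8$. By Lemma 2(b), at most $Cq^{4\varepsilon}\tau^{-4}\log^2n$ bumps violate its restriction on $\sigma$. The contribution of the others to $\mathcal N$ has mean at most $Cq^{2-r+\varepsilon}\tau^{-4}\log n$. So it exceeds $n^{4\varepsilon}T^4\tau^{-4}$ with probability at most $q^{2-r}T^{-4}$, and (19) gives (iii).

Define $G'_J,e'_J,D'$ in the same way from $B$, $\tau'$ and the second layer. Let $\Omega_0$ be the event on which both bounds (iii) hold.

*Step 2: selection of pairs.* Put
$$\ell_j=\min\{L_0,\,2(q+k)\lceil n^\varepsilon\rceil^j\},\qquad\lambda_j=\frac y{\ell_j\tau\tau'}.$$
Then $\ell_j=L_0$ for $j=\lceil1/\varepsilon\rceil$. Call $(I,J)$ *heavy* at stage $j$ if $\mathrm E(G_IG'_J\mathbf 1_{\Omega_0})>\lambda_j$, and *light* otherwise. Let $\mathcal W_j$ consist of all atoms and of the products $\tau\tau'G_IG'_J$ over light pairs. Note that $\mathcal W_j\subset\mathcal W_{j-1}$.

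If $\lambda_j\ge1$, then $|S_L(W)|\le2y$ for all $W\in\mathcal W_j$ and $L\le\ell_j$. By (18) this is the case for $j=0$. In this step and the next, suppose $\lambda_j<1$.

A *parent* of a pair is obtained by replacing one of its intervals by the dyadic interval twice as long that contains it. *Select* a pair if it is heavy, or has a heavy parent, or is $([0,1],[0,1])$. Let $\mathcal T_j\subset\mathcal W_j$ consist of the atoms for which $(I(f),I(g))$ is heavy, and of the products $\tau\tau'G_IG'_J$ over selected light pairs.

By (ii) and $\lambda_j\ge y/(n\tau\tau')$, a pair containing an interval of length $a_n$ is light. So $\mathcal T_j$ involves no remainders, has at most one member for each selected pair, and has at most $Cn^6$ members.

Starting from a light pair and passing to parents, we reach a selected light pair. By (i), each $W\in\mathcal W_j\setminus\mathcal T_j$ therefore satisfies $|W|\le W'$ for some light product $W'\in\mathcal T_j$. By (iii), every light product satisfies $\ell_j\mathrm EW'\le3y$. Thus
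$$\sup_{\mathcal W_j}|S_L(W)|\le\max_{\mathcal T_j}|S_L(W)|+6y,\qquad L\le\ell_j. \tag{20}$$

*Step 3: the total slope.* For given $I$, the number of heavy pairs $(I,J)$ is at most $D'\,\mathrm EG_I/\lambda_j$, and it is zero unless $\mathrm EG_I>\lambda_j$. It is therefore at most
$$D'(\mathrm EG_I/\lambda_j)^2\le CD'qe_I^2(\tau\lambda_j)^{-2}.$$
The last bound, with a larger $C$, also holds for the number of selected pairs $(I,J)$. Indeed, doubling $I$ at most doubles $e_I$, every interval has only two halves, and for $I=[0,1]$ the bound is at least a positive constant. A symmetric estimate holds for given $J$.

The member of $\mathcal T_j$ attached to $(I,J)$ has slope
$$Cq^{-1/2}\big((\tau'/e_I)\mathbf 1_{I^*}+(\tau/e'_J)\mathbf 1_{J^*}\big).$$
Each point lies in $O(\log n)$ of the sets $I^*$ and $J^*$. Consequently
$$\sum_{W\in\mathcal T_j}\mu_W^2\le C(\log n)(D'\tau'^4+D\tau^4)\ell_j^2y^{-2}\le n^{6\varepsilon}T^4\ell_j^2y^{-2}. \tag{21}$$

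*Step 4: recursion.* Put $x_j=6y(\log n)^{3j}$ and
$$\pi_j=\frac n{\ell_j}\max_{L\le\ell_j}\mathrm P\Big(\sup_{\mathcal W_j}|S_L(W)|>x_j\Big).$$
If $\lambda_j\ge1$, then $\pi_j=0$. Otherwise apply Lemma 1 to $\mathcal T_j$, with $d=q+k$, blocks of length $\ell_{j-1}$, truncation level $x_{j-1}$ and threshold $x_j-6y$. The atoms satisfy its first moment condition by (17) and the hypothesis on $L_0$. The light products satisfy the second.

The probability that some block sum exceeds $x_{j-1}$ in absolute value is at most $2\pi_{j-1}\ell_j/n$. By (20) and (21),
$$\pi_j\le2\pi_{j-1}+Cn^7e^{-(\log n)^2/4}+Cn^{1+6\varepsilon}q^2T^4\ell_{j-1}^{1-r}\ell_j^2y^{-4}.$$
Since $\ell_{j-1}^{1-r}\ell_j^2\le Cn^{2\varepsilon+3-r}$, the last term is at most $Cn^{16\varepsilon}T^4n^{2-r}\le Cn^{-4\varepsilon}$, by (18). The number of stages is bounded, so $\pi_j\le Cn^{-4\varepsilon}$ at the last one. Summing over the $O(\log^2n)$ choices of $(\tau,\tau')$ proves the lemma. ■

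**Lemma 7** *In (F) and (G), the processes $Q_n(s,t)$ are asymptotically tight in $\ell^\infty([0,1]^2)$.*

**Proof:** Put $\overline Q_n(f,g)=(nq)^{-1/2}S_n(W(f,g))$. For $f,g\in\mathcal V$,
$$|A(f)B(g)-W(f,g)|\le4n^{-2}T+4M^2\mathbf 1\{2M>T\},$$
where the last term is omitted if $T\ge2\sqrt q$. By (12) and (19), the right side has mean at most $Cy/n$. Hence $\mathrm E\sup|Q_n-\overline Q_n|\le Cn^{-2\varepsilon}$, the supremum being over all members of layers.

We claim that, for two layers with $u=a\wedge b$,
$$\mathrm P\Big(\sup_{f,g}|\overline Q_n(f,g)|>C(u^{\gamma/2}+n^{-\varepsilon})\log(2/u)\Big)\le C(u+n^{-\varepsilon}). \tag{22}$$
If $u\le n^{-5\varepsilon/\gamma}$, this is Lemma 6 with $L_0=n$.

Otherwise use blocks of length $L_0=\lfloor n^{1-5\varepsilon}\rfloor$. By Lemma 6, all block sums are bounded by $n^{-\varepsilon}\sqrt{nq}$ outside an event of probability $2n^{-\varepsilon}$. In view of (17), Lemma 1 applies with truncation level $(Cu^{\gamma/2}+n^{-\varepsilon})\sqrt{nq}$. Take as threshold $12\log(2/u)$ times this level. There are at most $u^{-2}$ functions, each with slope $CT/(u\sqrt q)$. The resulting bound is
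$$Cu+Cn^{2\varepsilon}T^2u^{-4}L_0^{1-r}.$$
As $T^2\le\sqrt n$ by (18), the second term is $O(n^{-1/2+7\varepsilon+20\varepsilon/\gamma})$. This proves (22) for $\varepsilon$ small.

Fix a dyadic $\delta<1$. By (9), the difference $Q_n(s,t)-Q_n(f_{\delta,s},f_{\delta,t})$ is a sum, with coefficients bounded by one, of one term from each pair of layers with $u\le\delta$. There are $O(\log(2/u))$ pairs for each $u$, and $O(\log^2n)$ in all. Summing (22), we find for every $\alpha>0$
$$\lim_{\delta\to0}\limsup_n\mathrm P\Big(\sup_{s,t}|Q_n(s,t)-Q_n(f_{\delta,s},f_{\delta,t})|>\alpha\Big)=0.$$
The approximating process is constant on each cell of a finite partition of the square, and the marginals of $Q_n$ are tight by (17). Tight marginals, together with asymptotically small oscillations on finite partitions, are equivalent to asymptotic tightness (Theorem 1.5.6 in [15]). ■

## 4 Convergence of the estimators

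Asymptotic tightness and convergence of the finite dimensional distributions imply weak convergence (Theorem 1.5.4 in [15]). For the finite dimensional part we use a version for arrays of Newman's blocking argument, on which [5] also relies.

**Lemma 8** *Let $1\le q=o(n)$. For each $n$, let $W_1,\dots,W_n$ be centered and bounded by a constant independent of $n$. Suppose $W_i\ll V_i$ and $\mathrm{Cov}(V_i,V_{i'})\le\theta_{\lfloor|i-i'|/q\rfloor}$, for a fixed summable sequence $(\theta_j)$. If the variance of $(nq)^{-1/2}\sum W_i$ tends to $v$, then this sum converges in distribution to $N(0,v)$.*

**Proof:** Use blocks of length $\ell$, with $q/\ell\to0$ and $\ell/\sqrt{nq}\to0$. The sum of $(nq)^{-1}\mathrm{Cov}(V_i,V_{i'})$ over indices in different blocks is at most $2\sum_j\min\{1,(j+1)q/\ell\}\theta_j$, which tends to zero. By (6), making the blocks independent changes the variance and the characteristic function by $o(1)$. The normalized blocks are uniformly $o(1)$, so Lindeberg's theorem applies. ■

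We begin with fixed lags. Write $Y_{k,i}(s,t)=\mathbf 1_{[0,s]}(X_i)\mathbf 1_{[0,t]}(X_{i+k})$.

**Theorem 1** *If (2) holds with $r>2$, then the processes $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)$ converge weakly in $\ell^\infty([0,1]^2)$, jointly for any finite set of lags $k\ge1$. The limits $\mathbb G_k$ are jointly gaussian and centered, have continuous paths, and satisfy*
$$\mathrm{Cov}(\mathbb G_k(s,t),\mathbb G_{k'}(s',t'))=\sum_{i\in\mathbb Z}\mathrm{Cov}(Y_{k,0}(s,t),Y_{k',i}(s',t')).$$

**Proof:** In situation (F) we have $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)=\frac n{n-k}Q_n+O(n^{-1/2})$ uniformly, so Lemma 7 gives tightness. Next, $Y_{k,i}(s,t)\ll\mathbf 1\{X_i>s\}+\mathbf 1\{X_{i+k}>t\}$ and $\sum h_j<\infty$. So the series above converges absolutely, and Lemma 8 with $q=1$ applies to every linear combination of coordinates. By (17), the increments of the limit have variance at most $C(|s-s'|+|t-t'|)^\gamma$. A gaussian process with this property has a continuous version. ■

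The finite dimensional part of this proof uses only $\sum h_j<\infty$. By Lemma 2(a), it therefore also covers irregular covariances that satisfy the condition of [5] but not (2).

The main result allows the number of lags to grow.

**Theorem 2** *Let $w$ be a window, and let $q\to\infty$ with $\limsup\log q/\log n<1$. Put $\beta=\liminf\log q/\log n$, and assume (2) with $r>r^*(\beta)$. Then $\sqrt{n/q}\,(\widehat\Gamma_n-\Gamma_q)$ converges weakly in $\ell^\infty([0,1]^2)$ to a centered gaussian process $\mathbb G$ with continuous paths and*
$$\mathrm{Cov}(\mathbb G(s,t),\mathbb G(s',t'))=\big(\Gamma(s,s')\Gamma(t,t')+\Gamma(s,t')\Gamma(t,s')\big)\int_{\mathbb R}w^2.$$
*In particular, $r>5/2$ suffices for all such bandwidths.*

**Proof:** *Step 1: reduction to $Q_n$.* Take first the Bartlett window. For $2-q\le i\le n$, let $\tilde A_i(s)=q^{-1/2}\sum\tilde\xi_l(s)$, the sum running over $l\in[i,i+q)\cap[1,n]$. Then $n\widehat\Gamma_n(s,t)=\sum_i\tilde A_i(s)\tilde A_i(t)$ and $\sum_i\tilde A_i=0$. With $\overline A=\sqrt{q/n}\,Z_n$, it follows that
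$$n\widehat\Gamma_n(s,t)=\sum_i(\tilde A_i+\overline A)(s)\,(\tilde A_i+\overline A)(t)-(n+q-1)\overline A(s)\overline A(t).$$
We have $\tilde A_i+\overline A=A_i$ except for $O(q)$ indices. The moment bound in (12), applied to these boundary terms and to $Z_n$, gives for every $\varepsilon>0$
$$\Big\|\sup_{s,t}\Big|n\widehat\Gamma_n(s,t)-\sum_{i=1}^nA_i(s)A_i(t)\Big|\Big\|_2\le Cqn^\varepsilon. \tag{23}$$
This is $o(\sqrt{nq})$ for $\varepsilon$ small, and it requires only $r>2$. Also $\mathrm EA(s)A(t)=\Gamma_q(s,t)$.

A general window is a finite combination $\sum_m\alpha_mw_m$ of the functions $w_m(x)=(1-|x|/m)_+$. Let $A^m$ be defined as $A$ with $mq$ in place of $q$, a change that preserves (13). Then, uniformly in $s,t$,
$$\sqrt{n/q}\,(\widehat\Gamma_n-\Gamma_q)(s,t)=(nq)^{-1/2}S_n\Big(\sum_m\alpha_mA^m(s)A^m(t)\Big)+o_{\mathrm P}(1). \tag{24}$$
Lemma 7 now gives tightness.

*Step 2: truncation.* A linear combination of coordinates of the leading term in (24) has the form $(nq)^{-1/2}S_n(W)$, where $W$ is a finite combination of products $A^m(s)A^m(t)$. Obtain $W^{(z)}$ by replacing each product $u_1u_2$ by $u_1u_2(1-\psi(|u|/z))$. The discarded functions satisfy the hypothesis of Lemma 5 with $C_1$ independent of $z$. By Lemmas 4 and 5,
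$$(nq)^{-1}\mathrm{Var}\,S_n(W-W^{(z)})\le Cz^{-c}. \tag{25}$$
For fixed $z$, the variable $W^{(z)}$ is a bounded Lipschitz function of finitely many $A^m(s)$. By (15), its centered shifts satisfy the domination hypothesis of Lemma 8 with $\theta_j=C(1+j)^{-r/2}$.

*Step 3: the limiting variance.* Let $\mathbf A^m_u(s)$, $u\in\mathbb R$, be the centered gaussian family with
$$\mathrm{Cov}(\mathbf A^m_u(s),\mathbf A^{m'}_{u'}(s'))=\frac{|[u,u+m]\cap[u',u'+m']|}{\sqrt{mm'}}\,\Gamma(s,s').$$
The finite dimensional distributions of $A^m_{\lfloor uq\rfloor}(s)$ converge to those of this family. Indeed, the covariances converge because $\sum h_j<\infty$. Each linear combination is $q^{-1/2}$ times a sum of $O(q)$ bounded terms, to which Lemma 8 applies with bandwidth one.

Build $\mathbf W_u$ and $\mathbf W^{(z)}_u$ from $\mathbf A_u$ as $W$ and $W^{(z)}$ were built from $A$. By dominated convergence,
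$$(nq)^{-1}\mathrm{Var}\,S_n(W^{(z)})\longrightarrow v_z=\int\mathrm{Cov}(\mathbf W_0^{(z)},\mathbf W_u^{(z)})\,du.$$
The integrand vanishes outside a fixed interval, so $v_z\to v=\int\mathrm{Cov}(\mathbf W_0,\mathbf W_u)\,du$ as $z\to\infty$. Lemma 8 and (25) show that $(nq)^{-1/2}S_n(W)$ converges to $N(0,v)$.

The stated covariance follows from the formula for gaussian fourth moments and from the identity
$$\frac1{mm'}\int\big|[0,m]\cap[u,u+m']\big|^2du=\int w_mw_{m'},$$
a case of Plancherel's theorem. Continuity of the paths follows from (17), as in Theorem 1. ■

## 5 Optimality of the exponents

Our examples superpose independent perturbations at widely separated scales, a familiar device for counterexamples under association (compare Herrndorf [7]). In the second one, rare runs of length $q$ gather values close to one level. A much slower process decides on which side of that level they fall. This has little effect on $c_k$, but it modulates the local variance of the indicators.

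**Theorem 3** *(a) There is a strictly stationary associated sequence of uniform variables satisfying (2) with $r=2$, and a point $t_0$, such that $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)(t_0,1)$ is not tight for any $k\ge1$.*

*(b) Let $0<\beta<1$, $q=\lfloor n^\beta\rfloor$, and let $w$ be the Bartlett window. There is such a sequence satisfying (2) with $r=r^*(\beta)$, and a point $t_0$, such that $\sqrt{n/q}\,(\widehat\Gamma_n-\Gamma_q)(t_0,t_0)$ does not converge in distribution to $N(0,\frac43\Gamma(t_0,t_0)^2)$.*

**Proof:** *Step 1: the construction.* A *run process* of length $\ell$ and mean $p\le1/2$ is the moving maximum of $\ell$ consecutive i.i.d. Bernoulli variables, with their parameter chosen to give mean $p$. Its covariance at lag $0\le k\le\ell$ is $(1-p)^{1+k/\ell}-(1-p)^2$. This is at most $p$, and at least $p/8$ for $k\le\ell/2$. At lags $k\ge\ell$ the covariance is zero.

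Take integers $4\le q_j\le L_j$, both at least doubling with $j$, and numbers $p_j,v_j\in(0,1]$. Put $\delta_j=p_jv_j$, and suppose $\sum p_j\le1/2$ and $\delta_{j+1}<\delta_j/2$. Consider the following independent objects:

- i.i.d. variables $U_i$, uniform on $[-1,1]$, and $U_i'$, uniform on $[0,1]$;
- run processes $\eta^j$, of length $q_j$ and mean $p_j$;
- run processes $\zeta^j$, of length $L_j$ and mean $1/2$, which in part (a) are replaced by $\zeta^j\equiv1$.

Let $R_i$ be the supremum of $U_i$ and of the numbers
$$\delta_j(3\zeta_i^j-2+U_i'),\qquad\text{over those }j\text{ with }\eta_i^j=1\text{ and }U_i\ge-v_j.$$
Almost surely only finitely many $j$ occur. The sequence $R_i$ is strictly stationary. It is associated, being a limit of nondecreasing functions of independent variables.

The $j$th number can exceed $U_i$ only if $\eta_i^j=1$ and $|U_i|\le v_j$. This event has probability $\delta_j$ and is independent of that number, whose density is at most $1/\delta_j$ and is supported in $\pm[\delta_j,2\delta_j]$. These supports are disjoint, so $R_i$ has density at most $3/2$. Let $F$ be its distribution function, and put $X_i=F(R_i)$ and $t_0=F(0)$.

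Switching $\eta^j_i$ changes $\mathrm E(R_i\mid\eta,\zeta)$ by at most $2v_j^2$. Switching $\zeta_i^j$ changes $\mathrm E(R_i\mid\zeta)$ by at most $3\delta_j^2$. For $k\ge1$, the variables $R_0,R_k$ are independent given $(\eta,\zeta)$. Decompose their covariance by conditioning on $\zeta$, and apply (6) to the associated families $\eta$ and $\zeta$. Since $F$ is Lipschitz, we obtain
$$c_k\le C\sum_j\big(p_jv_j^4\mathbf 1\{k<q_j\}+\delta_j^4\mathbf 1\{k<L_j\}\big),\qquad k\ge1. \tag{26}$$

Almost surely, $Y_i:=\mathbf 1\{X_i\le t_0\}=\mathbf 1\{U_i<-\max_mv_m\eta_i^m\zeta_i^m\}$. Define $Y_i^j$ by restricting the maximum to $m\le j$. The sequence $Y^j$ is $L_j$-dependent, and
$$\mathrm P(Y_i\ne Y_i^j)\le2\delta_{j+1}. \tag{27}$$

*Step 2: proof of (a).* Take $L_j=q_j$, $p_j=(2j)^{-2}$ and $v_j=(p_jq_j^2)^{-1/4}$, with $q_j$ increasing fast. Then (26) gives $c_k=O(k^{-2})$.

For $m\le j$, switching $\eta_0^m$ changes $\mathrm E(Y_0^j\mid\eta^m)$ by at least $v_m/4$. Given $\eta^m$, the sequence $Y^j$ is still associated. Hence $\mathrm{Cov}(Y_0^j,Y_k^j)\ge cp_mv_m^2$ for $q_m/4<k\le q_m/2$. The limiting variance of $n^{-1/2}\sum_{i\le n}Y_i^j$ therefore satisfies
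$$\sigma_j^2\ge c\sum_{m\le j}q_mp_mv_m^2=c\sum_{m\le j}\sqrt{p_m}\longrightarrow\infty.$$

Having chosen $q_1,\dots,q_j$, use the central limit theorem for finitely dependent sequences to choose $n_j\ge j$ such that $n_j^{-1/2}\sum_{i\le n_j}(Y_i^j-\mathrm EY_i^j)$ is within $1/j$ of $N(0,\sigma_j^2)$ in Kolmogorov distance. Then choose $q_{j+1}$ so large that $n_j\delta_{j+1}\le1/j$. By (27), $|Z_{n_j}(t_0)|\to\infty$ in probability. Since $(\widehat\varphi_{k,n+k}-\varphi_k)(t_0,1)=n^{-1/2}Z_n(t_0)$, this proves (a).

*Step 3: the parameters for (b).* Let $r=r^*(\beta)$, and let $\theta\ge1$ be a constant to be chosen. For a rapidly increasing sequence $n_j$ put
$$q_j=\lfloor n_j^\beta\rfloor,\qquad L_j=\min(n_j,q_j^4),\qquad p_j=\theta(q_j/L_j)^{r/3},\qquad v_j=(L_j/q_j^4)^{r/12}.$$
As $q_j\sim L_j^{\max(\beta,1/4)}$, the definition of $r^*$ gives
$$p_jv_j^4=\theta q_j^{-r},\qquad\delta_j=\theta L_j^{-r/4},\qquad q_jp_jv_j^2\sim\theta\sqrt{q_j/L_j}. \tag{28}$$
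Besides the conditions of Step 1, we require $L_{j-1}\le\log q_j$ and $\delta_{j+1}\le n_j^{-10}$.

By (26), $c_k\le C\theta^4\max(k,q_1)^{-r}$, so (2) holds. Taking $n_1$ large, we also have $c_k\le k^{-(r+2)/2}$ for all $k\ge1$. Lemmas 2 and 4 then bound $\Gamma(t_0,t_0)$ and $\sup_L\mathrm EZ_L(t_0)^4$ by constants independent of $\theta$. In the rest of the proof $c,C$ do not depend on $\theta$, the index $j$ is large, and we omit it from $n,q,L,p,v,\delta,\eta,\zeta$.

Put $A_i=q^{-1/2}\sum_{l=0}^{q-1}(Y^j_{i+l}-t_0)$ and $Q=\sum_{i=1}^nA_i^2$. By (23) and (27), the statistic in (b) equals $(nq)^{-1/2}(Q-\mathrm EQ)+o_{\mathrm P}(1)$, and $\mathrm EA_i^4\le C$. Given $\zeta$, the $A_i$ are $2q$-dependent. Hence
$$\mathrm E\big(Q-\mathrm E(Q\mid\zeta)\big)^2\le Cnq. \tag{29}$$

*Step 4: the effect of $\zeta$.* Write $\mathrm E(A_i^2\mid\zeta)=g(\zeta_i,\dots,\zeta_{i+q-1})$. Let $g_0,g_1$ be the values of $g$ at the constant patterns 0 and 1. We have
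$$Y_i^j=Y_i^{j-1}-\zeta_i\eta_iD_i,\qquad D_i=Y_i^{j-1}\mathbf 1\{U_i\ge-v\}\le\mathbf 1\{-v\le U_i<0\},\qquad\mathrm ED_i\ge v/4.$$
Since $q^{-1}\mathrm E(\sum_{l<q}\eta_lD_l)^2\le pv+qpv^2\to0$, the values of $\sqrt g$ differ from each other by $o(1)$. As $g$ has mean $\mathrm EA_i^2\le C$, it follows that $g\le C$.

With sums over $0\le l<q$, and using $|\mathrm EY_l^{j-1}-t_0|\le2\delta$,
$$q(g_1-g_0)=\mathrm{Var}\Big(\sum\eta_lD_l\Big)-2p\,\mathrm{Cov}\Big(\sum Y_l^{j-1},\sum D_l\Big)+O(q^2\delta^2).$$
Conditioning on $\eta$ shows that the first term is at least $cq^2pv^2$. The second is $O(pqvL_{j-1})$. Since $p\to0$ and $qv\ge q^{1-r/4}$, the first term dominates the other two. By (28),
$$g_1-g_0\ge c\theta\sqrt{q/L}. \tag{30}$$

Now write
$$\mathrm E(Q\mid\zeta)=ng_0+(g_1-g_0)\sum_{i=1}^n\zeta_i+\sum_{i=1}^ne_i.$$
The $e_i$ are bounded and $2L$-dependent, and $e_i=0$ unless $\zeta$ changes value in $[i,i+q)$. Runs of ones in $\zeta$ have length at least $L$, so any $L$ consecutive $|e_i|$ sum to at most $Cq$. Hence $\mathrm{Var}\sum e_i\le C(n/L)q^2\le Cnq$.

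The sum $\sum\zeta_i$ has variance at least $cnL$ and, by $L$-dependence, fourth central moment at most $C(nL)^2$. By the Paley–Zygmund inequality, it deviates from its mean by more than $c\sqrt{nL}$ with probability at least $c$. Together with (29), (30) and Chebyshev's inequality, this gives
$$\liminf_{j\to\infty}\mathrm P\big(|Q-\mathrm EQ|\ge c\theta\sqrt{nq}\big)\ge c-C\theta^{-2}.$$
The normal law in (b) has variance at most $C$, so it gives mass at most $C\theta^{-2}$ to $\{|x|\ge c\theta\}$. For $\theta$ large it cannot be the limit. ■

## 6 Error criteria

It remains to account for the bias $\Gamma_q-\Gamma$. In this section $r>2$ is the original exponent in (2). Since $|w(x)-1|\le C\min(1,|x|)$, Lemma 2(a) gives
$$\sup_{s,t}|\Gamma_q(s,t)-\Gamma(s,t)|\le\sum_k|w(k/q)-1|\,h_k=O(q^{-\alpha}) \tag{31}$$
for every $0<\alpha<r/2-1$ with $\alpha\le1$. If $w=1$ on $[-1,1]$, only the lags $|k|>q$ contribute, and the restriction $\alpha\le1$ is not needed.

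Under the hypotheses of Theorem 2, the estimates (17), (23) and (31) give
$$\sup_{s,t}\mathrm E\big(\widehat\Gamma_n(s,t)-\Gamma(s,t)\big)^2=O\Big(\frac qn+q^{-2\alpha}\Big).$$
Integrating over the square, we get the same bound for the mean integrated square error.

With a suitable window and bandwidth, we may center at $\Gamma$ itself throughout the range $r>2$.

**Corollary 1** *Assume (2) with $r>2$. Let $w$ be a window equal to 1 on $[-1,1]$, and let $q=\lfloor n^\beta\rfloor$ with $1/(r-1)<\beta<1$. Then $\sqrt{n/q}\,(\widehat\Gamma_n-\Gamma)$ converges weakly in $\ell^\infty([0,1]^2)$ to the process $\mathbb G$ of Theorem 2. The mean square error is $O(n^{\beta-1})$, uniformly on the square.*

**Proof:** The function $3(1+\beta)/(1+2\beta)$ is decreasing, so $r^*(\beta)<3r/(r+1)<r$ and Theorem 2 applies. Choose $\alpha<r/2-1$ with $\beta(1+2\alpha)>1$. By (31), the bias is $o(\sqrt{q/n})$. ■
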